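# Kinematic Motion Planners on Quadrotors with Positive, Unsaturated Rotor Forces: A State-Independent Safety Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** A kinematic motion planner assigns a desired velocity to each point of the free space. Such planners can be transferred to the double integrator without losing safety at any initial state. A quadrotor, however, is underactuated, and its rotors push in one direction only. In this paper, we transfer kinematic planners to the rigid-body quadrotor by continuously differentiable static feedback. We assume exact knowledge of the state and model, no upper limit on the rotor forces, and a sufficiently smooth planner with bounded derivatives, which may be slowed by a constant factor.

Let $m$ be the mass and $J$ the inertia, and let the torque be limited to $\ell$ times the thrust, which for small enough $\ell$ keeps all rotor forces positive. From every initial state, the time integral of the velocity tracking error is at most $C\|J\|/(m\ell)$, where $C$ is an absolute constant. No controller improves this length by more than an absolute constant times the condition number of $J$.

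Suppose also that the planner is gradient-like, has only linearly unstable equilibria besides an exponentially stable target, and does not approach the obstacles within a smooth boundary layer wider than this length. Then any larger initial clearance excludes collisions for all initial velocities, attitudes and angular velocities, and almost all such states converge to the target. If the torque is unconstrained, no margin is needed: the whole state space is safe and the target is almost globally asymptotically stable.

## I. Introduction

Feedback navigation among obstacles is usually designed for a robot whose velocity can be commanded directly. Artificial potential fields [2] and navigation functions [3], [4] give velocity fields that avoid the obstacles, and the latter reach the target from almost every position. One must then show that these guarantees survive on the actual vehicle.

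In [5] and [6], reference governors extend such planners to chains of integrators, for initial states whose predicted motion fits in the free space. Sawant and Tayebi [1] treat the double integrator with no restriction on the initial velocity. They use a damping gain inversely proportional to the clearance, related to the designs of [7] and [8], and prove safety and almost global asymptotic stability. They also fly their controllers on a quadrotor through an inner attitude loop, which their theorems do not cover.

This last step meets two obstructions. The first is topological. No continuous static feedback globally stabilizes an attitude [11], and the standard thrust-direction controllers [9], [10] exclude some initial attitudes. Near an obstacle, a vehicle that lingers at such an attitude can collide. Hybrid controllers achieve global tracking in the absence of obstacles [12], [13], using logic variables and switching. The second obstruction is mechanical. Rotors that only push cannot produce torque without thrust, so a vehicle pointing at an obstacle must accelerate toward it in order to turn away.

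Barrier function methods address safety directly. In [14], a safe velocity field is combined with a tracking certificate. The authors of [15] construct barrier functions for partially feedback linearizable systems, and their quadrotor examples also constrain the attitude. Recently, de Sa and Ames [16] transferred safe kinematic fields to quadrotor-like systems, assuming that the desired force does not vanish. The safe sets of [14]–[16] are defined by a constraint function minus a tracking error, so the certified speed depends on the clearance. Vector field following with a dynamically extended thrust is studied in [17], and the distance lost while the thrust is reoriented under rate limits is studied in [18]. To our knowledge, no earlier result gives a quadrotor with one-directional rotors a safety margin that is independent of its initial state.

The main contributions are the following. The positive results assume unsaturated rotors and the planner properties of Section III, and allow the planner to be slowed by a constant factor.

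1. Under the constraint $|\tau|\le\ell T$ on torque and thrust, one static feedback achieves
$$\int|v-v_d(x)|\,dt\le C\,\frac{\|J\|}{m\ell}$$
from every state, where $v_d$ is the planner (Theorem 1). If the initial clearance and the planner's boundary layer both exceed this length, the vehicle never collides, and it reaches the target from almost every such state.
2. This length is optimal up to an absolute constant and the condition number of $J$, even among open-loop controls (Theorem 2).
3. With positive thrust and free torque, which is the quadrotor model written in [1], the safety and stability conclusions of [1] hold on the entire twelve-dimensional state space (Theorem 3).

The feedback evaluates the planner and its first three derivatives at the current position only. The tracking error and the reciprocal-clearance gain come from [1], and the use of chain recurrence follows [1] and [20]. Moving the critical points of an attitude potential by a diffeomorphism is an idea from synergistic hybrid control [19]. We also use backstepping [26] and Łojasiewicz's argument for the length of a trajectory [21]. The new ingredient is a *bounded* Lyapunov function on the unbounded velocity–attitude space whose rate of decrease grows with the speed (Lemma 1).

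Section II fixes the notation and Section III states the problems. Section IV presents the controllers and the main results, Section V gives examples, and Section VI concludes. The proofs are in the Appendix.

## II. Notations and preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $e_1,e_2,e_3$ for the standard basis. For $p\in\mathbb R^3$, let $\langle p\rangle=\sqrt{1+|p|^2}$, $p_\perp=(p_1,p_2)$ and $p^\times q=p\times q$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. They never depend on the vehicle, the planner, the environment or the initial state. Null sets refer to Lebesgue and Haar measure.

For real $p<q$, fix a smooth function $\chi_{[p,q]}:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,p]$ and to $0$ on $[q,\infty)$. For a unit vector $u\ne-e_3$, the rotation
$$\mathcal Q(u)=I+(e_3\times u)^\times+\frac{((e_3\times u)^\times)^2}{1+u_3}$$
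depends smoothly on $u$ and satisfies $\mathcal Q(u)e_3=u$ and $\mathcal Q(e_3)=I$.

### A. Derivatives

For $(Z,S)\in\mathbb R^3\times SO(3)$, we always write $b=Se_3$ and $\sigma=\langle Z\rangle$. For a function $\varphi(Z,S)$, define
$$\nabla_S\varphi\cdot p=\frac{d}{d\varepsilon}\Big|_{\varepsilon=0}\varphi(Z,S\exp(\varepsilon p^\times)),\qquad \partial_b\varphi=\nabla_Z\varphi\cdot b .$$
These operators act componentwise on vector-valued functions.

### B. Known results

A point is *chain recurrent* for a semiflow if, for all $\varepsilon,t_0>0$, it can be joined to itself by finitely many trajectory segments of duration at least $t_0$, each followed by a jump smaller than $\varepsilon$.

**Fact 1** ([22, Theorem 1.8]; see also [23]). Let $v_d$ be a forward complete $C^1$ vector field on an open set. If $x(t)$ stays in a compact subset of that set and $\dot x-v_d(x)\to0$, then its limit set is connected and consists of chain recurrent points of $v_d$.

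**Fact 2** (a consequence of the center-stable manifold theorem [24, Theorem III.7]). If the Jacobian of a $C^1$ vector field at an equilibrium has an eigenvalue with positive real part, then the states converging to that equilibrium form a null set.

**Fact 3** ([25]). On a connected manifold of dimension at least two, any ordered tuple of distinct points can be mapped to any other of the same length by a compactly supported diffeomorphism.

## III. Problem statement

The quadrotor is governed by
$$\dot x=v,\quad \dot v=-ge_3+\frac TmRe_3,\quad \dot R=R\omega^\times,\quad J\dot\omega=-\omega\times J\omega+\tau,\tag{1}$$
where $m,g>0$ and $J$ is symmetric positive definite. The inputs $(T,\tau)$ are an invertible linear function of four rotor forces, $T$ is their sum, and pure positive thrust corresponds to four positive forces. Hence, for a sufficiently small length $\ell>0$, all four forces are positive whenever $T>0$ and
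$$|\tau|\le\ell\,T.\tag{2}$$
Conversely, nonnegative rotor forces imply (2) with a larger $\ell$. The ratio of the two lengths depends only on the rotor geometry and drag coefficients. We therefore take (2) as the actuator constraint.

Let the open set $\mathcal X\subset\mathbb R^3$ be the free space for the center of mass. Let $d(x)$ be the distance to its complement, with $d=\infty$ if $\mathcal X=\mathbb R^3$. The state space is $\mathcal M=\mathcal X\times\mathbb R^3\times SO(3)\times\mathbb R^3$. The planner $v_d:\mathcal X\to\mathbb R^3$ has Jacobian $M_d$ and the following properties.

- **P1.** There is a $C^2$ function $h:\mathcal X\to(0,\bar h]$, with $\bar h<\infty$, such that $h\le d$, $|\nabla h|\le1$ and $\nabla h\cdot v_d\ge0$.
- **P2.** The field $v_d$ is $C^4$, and it is bounded together with its derivatives up to order three.
- **P3.** Its zeros form a finite set $\mathcal E\cup\{x_d\}$. The matrix $M_d(x_d)$ is Hurwitz, and $M_d(x^*)$ has an eigenvalue with positive real part for each $x^*\in\mathcal E$.
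- **P4.** The planner is gradient-like: all its chain recurrent points are zeros. Moreover, there is $R_0>0$ such that $(x-x_d)\cdot v_d(x)\le0$ whenever $|x-x_d|\ge R_0$.

**Remark 1.** Apart from the regularity in P2, these properties follow from the hypotheses of [1, Problem 2]. To obtain P1, suppose that $d$ is $C^2$ on a layer $\{d<\delta_d\}$ and that $\nabla d\cdot v_d\ge0$ there. Choose $0<\delta_1<\delta_2<\delta_d$ and put $h(x)=\int_0^{d(x)}\chi_{[\delta_1,\delta_2]}(p)\,dp$. Then P1 holds and $h\ge\min\{d,\delta_1\}$, so $h$ is a truncated clearance. Multiplying $v_d$ by a positive constant preserves its paths and P1–P4. □

We seek static feedback laws for two problems. In both, the target state is $(x_d,0,I,0)$.

**Problem 1.** Under (2), stabilize the target and find a length $L$ such that every initial state with $h(x(0))>L$ is safe for all time, and almost every such state converges to the target.

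**Problem 2.** With $T>0$ and $\tau$ unconstrained, render $\mathcal M$ forward invariant and the target almost globally asymptotically stable on $\mathcal M$.

## IV. Feedback control design

We first construct a regulator for a normalized vehicle without obstacles. Both problems are then solved by running it in a frame attached to the planner, on a suitable time scale.

### A. The normalized regulator

Consider $Z'=Fb-e_3$, $S'=S\Omega^\times$, with velocity $Z$, attitude $S$, and inputs $F>0$ and $\Omega$. Let $S_i$ be the rotation about $e_3$ by $i\pi/2$, for $i=0,1,2,3$. Each $(0,S_i)$ is a state of hover. Put
$$N(Z,S)=|Z|+\min_i\|S-S_i\|.$$

The design has two parts. At low speed, the unavoidable critical points of the attitude potential are placed at the four attitudes $S_i$, where the thrust axis is already correct. At high speed, the vehicle turns until its thrust axis almost exactly opposes its velocity, and then brakes very hard. In the braking region, the attitude potential is nearly unaffected by thrust.

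**Lemma 1.** There are smooth maps $W$, $F_1$ and $\Omega_1$ from $\mathbb R^3\times SO(3)$ to $\mathbb R$, $\mathbb R_{>0}$ and $\mathbb R^3$, respectively, with $W$ bounded, for which the following statements hold. Here
$$\mathcal D=-\nabla_ZW\cdot(F_1b-e_3)-\nabla_SW\cdot\Omega_1.\tag{3}$$

1. Each $(0,S_i)$ is a nondegenerate critical point of $W$, and is a local minimum exactly when $i=0$. At these points $F_1=1$ and $\Omega_1=0$.
2. $\mathcal D\ge c\min\{N^2,N\}$, $\ |\nabla_ZW|\le C$, and $\sigma|Z||\nabla_ZW|+|\nabla_SW|^2\le C\mathcal D$.
3. $c\sigma^2\le F_1\le C\sigma^4$, and $F_1\le C\sigma^2$ wherever $b\cdot Z>0$.
4. $|\Omega_1|\le C\sigma$, $\ |\partial_b\Omega_1|\le C$, and $\sigma^2\|\nabla_Z\Omega_1\|+\sigma\|\nabla_S\Omega_1\|\le C\min\{F_1,\sigma^3\}$.

*Proof.* See Appendix A. ∎

Claim 2 will bound the distance traveled, and Claim 4 will bound the torque by a multiple of the thrust. We now add an angular velocity error $w$ and a matrix perturbation $P$:
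$$\begin{aligned}Z'&=Fb-e_3+PZ,&F&=F_1+\sigma|w|^2,\\ S'&=S(\Omega_1+w)^\times,& w'&=-\sigma\langle w\rangle w.\end{aligned}\tag{4}$$
Primes denote derivatives in the normalized time $s$.

**Lemma 2.** There are absolute constants $\delta,C_0>0$ such that every solution of (4) on an interval $[0,s^*)$, with $P$ continuous and $\|P\|\le\delta\sigma$, satisfies the following:

1. $\int_0^{s^*}|Z|\,ds\le C_0$.
2. $\sigma+|w|\le C(\sigma(0)+|w(0)|)$ throughout.
3. If $s^*=\infty$, the solution converges to one of the points $(0,S_i,0)$.

In addition:

4. If $P$ is constant and $\|P\|\le\delta$, the Jacobian of (4) at $(0,S_i,0)$ is Hurwitz for $i=0$ and has an eigenvalue with positive real part for $i\ne0$.

*Proof.* See Appendix B. ∎

### B. Coupling with the planner

Exact tracking of the planner requires the specific force $a(x)=ge_3+M_d(x)v_d(x)$. For a $C^2$ gain $\lambda:\mathcal X\to\mathbb R$ with $\inf\lambda>0$, put
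$$\Gamma=\frac{|\nabla\lambda|}{\lambda}+\frac{\|Da\|}{g}+\Big(\frac{\|D^2a\|}{g}\Big)^{1/2}.$$
We call $\lambda$ *admissible* if, everywhere on $\mathcal X$,
$$|M_dv_d|\le\frac g2,\qquad \frac{\|M_d\|+\Gamma|v_d|}{\lambda}+\frac{\Gamma g}{\lambda^2}\le\delta_0.\tag{5}$$
The absolute constant $\delta_0\in(0,1]$ is fixed in Appendix C.

Let $G=|a|$ and $Q=\mathcal Q(a/G)$. Define $\omega_Q(x,v)$ by $\dot Q=Q\omega_Q^\times$ along $\dot x=v$, and set
$$Z=\frac\lambda GQ^\top(v-v_d),\quad S=Q^\top R,\quad \omega_d=\lambda\Omega_1(Z,S)+S^\top\omega_Q,\quad w=\frac{\omega-\omega_d}{\lambda}.\tag{6}$$
The proposed feedback is
$$\begin{aligned}T&=mG\big(F_1(Z,S)+\sigma|w|^2\big),\\ \tau&=\omega\times J\omega+J\big(\dot\omega_d+\dot\lambda w-\lambda^2\sigma\langle w\rangle w\big).\end{aligned}\tag{7}$$
The dots in (7) are derivatives along (1). Since $\omega_d$ depends only on $(x,v,R)$, its derivative involves $T$ but not $\tau$. Thus (7) is a static feedback with $T>0$. It is $C^1$, and it is $C^\infty$ if $v_d$ and $\lambda$ are.

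**Lemma 3.** Assume P1–P4 and let $\lambda$ be admissible. For the closed-loop system (1), (7) on $\mathcal M$, the following statements hold:

1. On its maximal interval $[0,t^*)$, every solution satisfies
$$\int_0^{t^*}\lambda(x)^2\,|v-v_d(x)|\,dt\le\tfrac32C_0g.\tag{8}$$
2. A solution with $\inf_t h(x(t))>0$ exists for all $t\ge0$ and has bounded inputs. It converges to an equilibrium $(x^*,0,S_i,0)$ with $x^*\in\mathcal E\cup\{x_d\}$.
3. The target is locally exponentially stable. The states converging to the other equilibria form a null set.
4. If $\lambda$ is constant, then for an absolute constant $C_1$,
$$|\tau|\le\frac{C_1\|J\|\lambda^2}{mg}\,T,\qquad T\le Cmg\Big(1+\frac{\lambda|v(0)-v_d(x(0))|}{g}+\frac{|\omega(0)|}{\lambda}\Big)^4.\tag{9}$$

Claims 1 and 4 use only P2 and (5).

*Proof.* See Appendix C. ∎

### C. Feedback control law for Problem 1

Choose the constant gain and the length
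$$\lambda=\Big(\frac{mg\ell}{C_1\|J\|}\Big)^{1/2},\qquad L=\tfrac32C_0C_1\,\frac{\|J\|}{m\ell}.\tag{10}$$

**Theorem 1.** Assume P1–P4. The gain (10) becomes admissible when $v_d$ is multiplied by a sufficiently small positive constant, which depends only on $g$, $\lambda$ and the bounds in P2. Whenever this gain is admissible, the following statements hold for (1), (7):

1. At every state, $T>0$ and $|\tau|\le\ell T$.
2. From every initial state in $\mathcal M$,
$$\int_0^{t^*}|v-v_d(x)|\,dt\le L.$$
3. Suppose $h(x(0))>L$, with arbitrary $v(0)$, $R(0)$ and $\omega(0)$. Then the solution exists for all $t\ge0$, has bounded inputs, and satisfies $d(x(t))\ge h(x(0))-L$. It converges to a state of hover at a zero of $v_d$.
4. The target is locally exponentially stable and attracts almost every initial state with $h(x(0))>L$.

*Proof.* See Appendix D. ∎

This feedback does not use $h$. In the setting of Remark 1, safety and almost everywhere convergence therefore hold as soon as $\min\{d(x(0)),\delta_d\}>L$. The next result shows that a margin of this order is necessary.

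**Theorem 2.** Let $J_{\min}$ be the smallest eigenvalue of $J$, and put
$$L_0=\frac{\pi}{6}\,\frac{J_{\min}}{m\ell}.$$
Consider a solution of (1) on $[0,\infty)$ with any locally integrable inputs satisfying (2). Suppose that $R(0)e_3=-e_3$, $\omega(0)=0$ and $v_3(0)\le-\bar v$, where $\bar v\ge0$.

1. The vehicle descends by more than $L_0$. In particular, it reaches any horizontal floor at most $L_0$ below it.
2. If it stays in $\mathcal X$ and $|v_d|\le\bar v$, then $\int_0^\infty|v-v_d(x)|\,dt>L_0$.

*Proof.* See Appendix E. ∎

**Remark 2.** A margin independent of the initial speed clearly requires unsaturated thrust. On a bounded range of initial errors, Lemma 3 also gives a uniform input bound. Suppose $\lambda=g/\bar v$ is admissible and does not exceed the gain (10). Then (2) holds. From every attitude with $|v(0)-v_d(x(0))|\le\bar v$ and $|\omega(0)|\le g/\bar v$, one has $T\le Cmg$, and the integrated tracking error is at most $C\bar v^2/g$. □

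### D. Feedback control law for Problem 2

When the torque is free, the gain may grow without bound near the obstacles. We use the damping gain of [1] as the time scale of the whole regulator: $\lambda(x)=k_d/h(x)$.

**Theorem 3.** Assume P1–P4 and $|M_dv_d|\le g/2$, which can be arranged by slowing the planner. There is $k^*$, depending only on $g$, $\bar h$ and the bounds in P2, such that for $k_d\ge k^*$ the following statements hold for (1), (7):

1. The set $\mathcal M$ is forward invariant. Every solution exists for all $t\ge0$, has bounded inputs, and satisfies
$$h(x(t))\ge h(x(0))\exp\Big(-\frac{3C_0g\bar h}{2k_d^2}\Big).$$
2. Every solution converges to a state of hover at a zero of $v_d$, and
$$\int_0^\infty|v-v_d(x)|\,dt\le\frac{3C_0g\bar h^2}{2k_d^2}.$$
3. The target is almost globally asymptotically stable on $\mathcal M$.

*Proof.* See Appendix F. ∎

**Remark 3.** These results are consistent with the obstruction in [11]. The undesired attitude equilibria still exist, but they differ from the desired one only in heading. The estimates bound the total displacement caused by attitude transients. They do not bound the time at which a transient occurs. □

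## V. Examples of first-order motion planners

### A. Navigation functions

Let $\mathcal X$ be bounded with smooth boundary. Let $\varphi$ be a smooth navigation function on its closure [3], with no critical point on the boundary, and put $v_d=-\alpha\nabla\varphi$ with $\alpha>0$. This field points strictly inward on the boundary, so Remark 1 gives P1. Compactness gives P2, and the Morse property with a unique local minimum gives P3. A gradient semiflow on a compact set with finitely many equilibria has no other chain recurrent points [27], which gives P4.

Thus Theorem 3 applies to every such navigation function when $\alpha$ is small. Theorem 1 guarantees safety when, in addition, the inward-pointing layer and the initial clearance exceed $L$.

### B. Flight without obstacles

Take $\mathcal X=\mathbb R^3$, a constant $h>L$, and $v_d=-\alpha(x-x_d)/\langle x-x_d\rangle$ with $\alpha$ small. Here $\mathcal E$ is empty. Theorem 1 gives a $C^\infty$ static feedback satisfying (2) under which $x(t)\to x_d$ from *every* initial state.

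For $v_d\equiv0$ and the gain (10), Claims 1 and 4 of Lemma 3 show that every flight path has total length at most $L$.

## VI. Conclusion

A quadrotor with positive, unsaturated rotor forces can follow a smooth, sufficiently slow kinematic planner from every state, with an integrated velocity error of order $\|J\|/(m\ell)$. This order cannot be improved for inertia matrices of bounded condition number. It is the margin needed to transfer the planner's guarantees, and the margin disappears when the torque is unconstrained.

The absolute constants have not been optimized or evaluated, and no simulation or flight test is reported. The analysis assumes exact measurements and instantaneous rotor response. Practical constants, rotor dynamics and measurement errors remain to be treated.

## Appendix

### A. Proof of Lemma 1

**Part 1: Two functions on the sphere.** For $u\in\mathbb S^2\setminus\{e_3\}$, put
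$$r=|u-e_3|,\qquad \xi=\frac{u_1}{r}\in[-1,1],\qquad n=e_1-2\xi\,\frac{u-e_3}{r}.$$
The vector $n$ is the image of $e_1$ under the reflection exchanging $e_3$ and $u$, so it is a unit tangent vector at $u$. The derivative of $(u-e_3)/r$ has norm at most $1/r$. Hence the spherical derivatives of $\xi$ and $n$ have norms at most $1/r$ and $4/r$. Using $1-u_3=r^2/2$, differentiation along $n$ gives
$$\partial_nu_1=1-2\xi^2,\qquad\partial_nu_3=u_1,\qquad\partial_nr=-\xi,\qquad\partial_n\xi=\frac{1-\xi^2}{r}.$$

Let $\kappa=199/200$ and $\phi_0(u)=u_1/(1-\kappa u_3)$. Up to a constant factor, $\phi_0$ is the first component of the map
$$u\mapsto\frac{\big(\sqrt{1-\kappa^2}\,u_\perp,\ u_3-\kappa\big)}{1-\kappa u_3}.$$
This map is a diffeomorphism of $\mathbb S^2$, whose inverse is obtained by replacing $\kappa$ with $-\kappa$. So $\phi_0$ has exactly two critical points, a nondegenerate minimum and a nondegenerate maximum. Both have $u_3=\kappa$, that is, $r=1/10$. Moreover,
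$$\partial_n\phi_0=\frac{(1-2\xi^2)(1-\kappa)+\kappa r^2/2}{(1-\kappa u_3)^2}>0\qquad\text{for }r\ge\tfrac18.\tag{11}$$

Next, fix a smooth nondecreasing function $A$ with $A'\ge16$ where $\xi^2\le3/4$ and $A'=0$ where $\xi^2\ge7/8$. Put $\phi_1(u)=A(\xi)-u_1$. Then
$$\partial_n\phi_1=\frac{A'(\xi)(1-\xi^2)}{r}+2\xi^2-1,\qquad|\nabla\phi_1|\le1+\frac{A'(\xi)}{r}.$$
If $\xi^2\le3/4$, then $A'/r\ge8$ and $\partial_n\phi_1\ge A'/(8r)\ge1$. Otherwise, $\partial_n\phi_1\ge A'/(8r)+1/2$. Therefore
$$\partial_n\phi_1\ge c\,(1+|\nabla\phi_1|)\qquad\text{on }\mathbb S^2\setminus\{e_3\}.\tag{12}$$

**Part 2: A Morse function on $SO(3)$.** Let $\Phi_0(E)=\phi_0(E^\top e_3)$ and $\mathcal U=\{E:|E^\top e_3-e_3|<1/8\}$. The set $\mathcal U$ is a circle bundle over a spherical cap. It is therefore connected and has coordinates $(u,\theta)$, with $u=E^\top e_3$ and $\theta$ on the circle. It contains all the $S_i$.

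Let $\eta(u)$ be smooth, compactly supported in the cap, and equal to $1$ near both critical points of $\phi_0$. Away from those neighborhoods, $|\nabla\phi_0|$ has a positive lower bound. For small $\varepsilon>0$, the function $\Phi_0+\varepsilon\eta(u)\cos\theta$ thus has exactly four critical points. They lie in $\mathcal U$ and are nondegenerate, and exactly one is a local minimum.

Compose this function with a diffeomorphism given by Fact 3, compactly supported in $\mathcal U$, that sends the $S_i$ to these points and $I$ to the minimum. We obtain a Morse function $\Phi_1$ whose critical points are exactly the $S_i$ and whose only local minimum is $I$. The difference $\Phi_1-\Phi_0$ has compact support in $\mathcal U$.

**Part 3: Definition of $W$.** Put
$$f=e_3-Z,\qquad y=S^\top f,\qquad\rho=|y|=|f|,\qquad u=y/\rho,$$
and evaluate $r$, $\xi$ and $n$ at this $u$. Note that $r=|b-f/\rho|$. For any function $\psi(y)$, the chain rule gives
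$$\begin{gathered}\nabla_Z\psi=-S\nabla\psi,\qquad\partial_b\psi=-\partial_{y_3}\psi,\qquad\nabla_S\psi=\nabla\psi\times y,\\ \nabla_S\psi\cdot(u\times n)=-\rho\,n\cdot\nabla\psi.\end{gathered}\tag{13}$$

Let $\mathcal C_j=\{y:y_3>0,\ |y_\perp|\le j\}$. For $j=1,2$, let $\zeta_j(y)=\chi_{[j,j+1]}(|y_\perp|)$ if $y_3>0$, and $\zeta_j(y)=0$ otherwise. On $\{\rho>3\}$, these functions are smooth, have bounded gradients, and satisfy $\partial_{y_3}\zeta_j=0$. Define
$$\begin{aligned}\psi_\infty(y)&=(1-\zeta_1(y))A(\xi)-u_1,\\ \psi(y)&=\big(1-\chi_{[1/8,1/4]}(\rho)\big)\chi_{[40,41]}(\rho)\,\phi_0(u)+\big(1-\chi_{[40,41]}(\rho)\big)\psi_\infty(y).\end{aligned}$$
The cutoffs remove the singularities at $y=0$ and $u=e_3$, so $\psi$ is smooth and bounded on $\mathbb R^3$.

For $|Z|<1$, let $E=\mathcal Q(f/\rho)^\top S$, so that $E^\top e_3=u$. Set
$$\Psi=\psi(y)+\chi_{[1/4,1/2]}(|Z|)\,(\Phi_1-\Phi_0)(E),\qquad W=-\frac1\sigma+\nu\Psi.$$
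The constant $\nu\in(0,1]$ is chosen small enough for Parts 4 and 5. The gains $k_0$, $k_1$ and $k_2$ below are chosen afterwards, in that order.

The function $W$ is smooth and bounded. On $\{|Z|\le1/4\}$ we have $W=-1/\sigma+\nu\Phi_1(E)$. The pair $(Z,E)$ is a coordinate system there, with $E=S$ at $Z=0$. This proves the assertions on $W$ in Claim 1.

We also have
$$\rho\ge\tfrac14\ \text{ and }\ r\ge\tfrac18\quad\Longrightarrow\quad\nabla_S\Psi\ne0.\tag{14}$$
Indeed, near such a point the term containing $\Phi_1-\Phi_0$ vanishes. If $\rho\ge40$, then $\zeta_1$ vanishes nearby as well, because $r\le\sqrt2|y_\perp|/\rho$ when $y_3>0$. On the sphere of radius $\rho$, the function $\psi$ is therefore locally a fixed convex combination of $\phi_0$ and $\phi_1$. Now (11)–(13) give (14).

**Part 4: The region $\rho\le43$.** Use
$$F_0=\rho+\chi_{[1/8,1/4]}(\rho)\big(\tfrac14-\rho\big),\qquad\Omega_0=-k_0\nabla_S\Psi.$$
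The function $F_0$ is smooth and positive. With $\Delta=F_0b-f$, expression (3) for this pair is
$$\mathcal D_0=\nabla_ZW\cdot(Z-\Delta)+k_0\nu|\nabla_S\Psi|^2.$$

Consider the compact set $\mathcal K=\{|Z|\ge1/4,\ \rho\le43\}$ and a point of it where $\nabla_S\Psi=0$.

- If $\rho\le1/4$, then $|\Delta|\le1/2$ and $|Z|\ge3/4$.
- If $\rho\ge1/4$, then (14) gives $|\Delta|=\rho r\le(1+|Z|)/8\le5|Z|/8$.

In both cases $|\Delta|\le2|Z|/3$, so
$$\nabla_ZW\cdot(Z-\Delta)\ge\frac{|Z|^2}{3\sigma^3}-C\nu>0$$
for small $\nu$. The first term of $\mathcal D_0$ is thus positive on a neighborhood in $\mathcal K$ of the zeros of $\nabla_S\Psi$. On the rest of $\mathcal K$, $|\nabla_S\Psi|$ has a positive lower bound. Hence $\mathcal D_0\ge c$ on $\mathcal K$ for large $k_0$.

On $\{|Z|\le1/4\}$, put $p=\nabla_S\Psi$, which is the gradient of $\Phi_1$ at $E$. Nondegeneracy and compactness give
$$r=|Ee_3-e_3|\le\min_i\|E-S_i\|\le C|p|.$$
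Hence $|\Delta|\le C|p|$. The chain rule gives $|\nabla_Z\Psi|\le C|p|$. For large $k_0$, it follows that
$$\mathcal D_0\ge\frac{|Z|^2}{\sigma^3}-C|Z||p|+(k_0\nu-C)|p|^2\ge c(|Z|^2+|p|^2)\ge cN^2,$$
where the last step uses $\|E-S\|\le C|Z|$. Thus $\mathcal D_0\ge cN^2$ on $\{\rho\le43\}$. At each $(0,S_i)$, we have $F_0=1$ and $\Omega_0=0$.

**Part 5: The region $\rho\ge41$.** Here $\Psi=\psi_\infty(y)$ and $|\sigma-\rho|\le2$. Put
$$\gamma=\sqrt{1+\rho^2r^2}\in[1,3\rho],\qquad\Lambda=1+\rho|\nabla\psi_\infty|.$$
The function $\gamma$ is smooth because $r^2=2(1-u_3)$. We have $|y_\perp|\le\gamma$ everywhere, and $\gamma\le5$ on $\mathcal C_3$.

Let $\vartheta$ and $\varphi$ be the polar angle and azimuth of $y$. Then $\xi=\cos\varphi\cos(\vartheta/2)$ and $u_1=\cos\varphi\sin\vartheta$. Changing $y_3$ leaves $\varphi$ fixed and changes $\vartheta$ at a rate of magnitude $|y_\perp|/\rho^2\le r/\rho$. Consequently,
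$$|\partial_{y_3}\psi_\infty|\le C|y_\perp|/\rho^2,\qquad|\partial_{y_3}n|\le C/\rho.\tag{15}$$
Outside $\mathcal C_1$ we have $\rho r\ge1$, so
$$|\nabla_y\xi|+\|\nabla_yn\|\le\frac{C}{\rho r}\le\frac C\gamma.\tag{16}$$
It follows that $|\nabla\psi_\infty|\le C$. Together with (13), this gives
$$1\le\Lambda\le C\rho,\qquad|\nabla_ZW|\le C\Lambda/\rho\le C,\qquad|\nabla_SW|\le\Lambda.\tag{17}$$

The effect of thrust on $W$ is
$$\partial_bW=\frac{b\cdot Z}{\sigma^3}-\nu\,\partial_{y_3}\psi_\infty,\qquad b\cdot Z=b_3-y_3.$$
On $\mathcal C_3$ we have $b\cdot Z\le-\rho/2$. By (15), for small $\nu$,
$$\partial_bW\le-c/\rho^2\qquad\text{on }\mathcal C_3.\tag{18}$$
If $b\cdot Z>0$, then $y_3<1$, which implies $r\ge1$, $\gamma\ge\rho$ and $\zeta_2=0$. This observation and (15) give, throughout the region,
$$(\rho^3/\gamma)\,\partial_bW\le C\rho.\tag{19}$$

Now use
$$F_\infty=\frac{\rho^3}{\gamma}+k_2\zeta_2\rho^4,\qquad\Omega_\infty=k_1(1-\zeta_1)\,y\times n.$$
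By (17)–(19), expression (3) for this pair satisfies
$$\mathcal D_\infty\ge-C\rho+ck_2\zeta_2\rho^2-\nabla_SW\cdot\Omega_\infty,$$
with $c$ and $C$ independent of $k_1$ and $k_2$.

Outside $\mathcal C_2$, we have $\psi_\infty=\phi_1(u)$ and $\Lambda=1+|\nabla\phi_1|$. By (12) and (13),
$$-\nabla_SW\cdot\Omega_\infty=\nu k_1\rho\,\partial_n\phi_1\ge c\nu k_1\rho\Lambda.$$
Choose $k_1$ so that $\mathcal D_\infty\ge\rho\Lambda$ there. On $\mathcal C_2$, we have $\zeta_2=1$ and $|\nabla_SW\cdot\Omega_\infty|\le k_1\rho\Lambda\le Ck_1\rho^2$. Choose $k_2$ so that $\mathcal D_\infty\ge\rho\Lambda$ there too.

The inequality $\mathcal D_\infty\ge\rho\Lambda$ and (17) give Claim 2 for this pair. Claim 3 follows from $1\le\gamma\le3\rho$ and the observation preceding (19). Finally, (15), (16) and the bound $\gamma\le5$ on the support of $\nabla\zeta_1$ give
$$|\Omega_\infty|\le C\rho,\qquad|\partial_{y_3}\Omega_\infty|\le C,\qquad\|\nabla_y\Omega_\infty\|\le C\rho/\gamma.$$
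Since $\rho^3/\gamma\le\min\{F_\infty,\rho^3\}$, Claim 4 follows from (13).

**Part 6: Patching.** With $\chi=\chi_{[42,43]}(\rho)$, set
$$(F_1,\Omega_1)=\chi\,(F_0,\Omega_0)+(1-\chi)(F_\infty,\Omega_\infty).$$
Expression (3) is affine in the inputs, so $\mathcal D=\chi\mathcal D_0+(1-\chi)\mathcal D_\infty$. Thus $\mathcal D\ge cN^2$ on the compact set $\{\rho\le43\}$. On that set, $|\nabla_ZW|+|\nabla_SW|\le CN$ by Claim 1, which gives Claim 2. Claims 3 and 4 hold there by compactness and positivity of $F_1$. Part 5 covers $\rho\ge43$. ∎

### B. Proof of Lemma 2

By Claim 2 of Lemma 1, we can choose $\delta\in(0,1]$ so that $|\nabla_ZW\cdot PZ|\le\mathcal D/2$. The same claim and Young's inequality give
$$W'\le-\tfrac12\mathcal D+|\nabla_SW||w|+C\sigma|w|^2\le-\tfrac14\mathcal D+C\sigma|w|^2.$$
Also, $(|w|^2)'\le-2\sigma|w|^2$. For a large absolute constant $\beta$, the function $V=W+\beta|w|^2$ therefore satisfies
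$$V'\le-H,\qquad H:=\tfrac14\mathcal D+|w|^2.\tag{20}$$

*1) Proof of Claim 1.* The norm $|w|$ is nonincreasing. Let $s_1$ be the first time at which $|w|\le1$, or $s^*$ if there is none. On $[0,s_1)$,
$$(1/|w|)'=\sigma\langle w\rangle/|w|\ge|Z|,$$
so $\int_0^{s_1}|Z|\,ds\le1$.

On $[s_1,s^*)$, the function $V$ takes values in a fixed bounded interval $\mathcal I$, because $W$ is bounded. Hence $\int_{s_1}^{s^*}H\,ds\le C$. Put $W_i=W(0,S_i)$. Taylor's formula at the critical points, boundedness of $W$, and Lemma 1 give
$$\min_i|V-W_i|\le C\min\{N^2,1\}+\beta|w|^2\le CH.$$
Wherever $H>0$, we obtain
$$\sqrt H\le\frac{-V'}{\sqrt H}\le-CV'\sum_i|V-W_i|^{-1/2}.$$
The function $V$ is nonincreasing, and $V'<0$ on $\{H>0\}$. Changing variables on the component intervals of that set gives
$$\int_{s_1}^{s^*}\sqrt H\,ds\le C\sum_i\int_{\mathcal I}|q-W_i|^{-1/2}\,dq\le C.$$
Claim 1 follows because $|Z|\le N\le C(H+\sqrt H)$.

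*2) Proof of Claim 2.* We have $\sigma'=Z\cdot Z'/\sigma$. By Claim 3 of Lemma 1,
$$\sigma'\le C|Z|\sigma+\sigma|w|^2.$$
Since $\sigma|w|^2\le-|w|'$, the last term has integral at most $|w(0)|$. Gronwall's inequality and Claim 1 yield $\sigma\le(\sigma(0)+|w(0)|)e^{CC_0}$. Together with $|w|\le|w(0)|$, this proves the claim.

*3) Proof of Claim 3.* By Claim 2, the solution and its derivative are bounded. Thus $H$ is uniformly continuous in $s$, and it is integrable by (20). Barbalat's lemma gives $H\to0$, so $N\to0$ and $w\to0$. By continuity, the solution converges to a single point $(0,S_i,0)$.

*4) Proof of Claim 4.* In local coordinates at $(0,S_i,0)$, let $B_i$ be the Jacobian of (4) and $K_i$ the Hessian of $V$. By Lemma 1, $K_i$ is positive definite exactly when $i=0$. Near the equilibrium, (20) gives $V'\le-c(N^2+|w|^2)$. Comparing quadratic terms shows that $B_i^\top K_i+K_iB_i$ is negative definite.

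Testing this inequality on an eigenvector shows that $B_i$ has no eigenvalue on the imaginary axis. By Lyapunov's theorem, $B_i$ is Hurwitz if and only if $K_i$ is positive definite. This proves the claim. ∎

### C. Proof of Lemma 3

By (5), $g/2\le G\le3g/2$, and $Q$ is a smooth function of $a/g$ on a fixed compact ball. Formulas (6) define a $C^2$ diffeomorphism $(x,v,R,\omega)\mapsto(x,Z,S,w)$ of $\mathcal M$.

Put $z=v-v_d(x)$. Along the closed-loop system,
$$\dot z=\frac TmRe_3-a-M_dz,\qquad\dot S=S(\omega-S^\top\omega_Q)^\times,\qquad\dot w=-\lambda\sigma\langle w\rangle w.$$
In the time $s$ defined by $ds=\lambda\,dt$, these equations become (4), with
$$P=\frac1\lambda\Big[-Q^\top M_dQ+\Big(\frac{\dot\lambda}{\lambda}-\frac{\dot G}{G}\Big)I-\omega_Q^\times\Big].$$
Each of $|\dot\lambda|/\lambda$, $|\dot G|/G$ and $|\omega_Q|$ is at most $C\Gamma|v|$. Since $|v|\le|v_d|+3g|Z|/(2\lambda)$, condition (5) gives
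$$\Gamma|v|\le2\delta_0\lambda\sigma.\tag{21}$$
Hence $\|P\|\le C\delta_0\sigma$. Fix $\delta_0$ so that $C\delta_0\le\delta$. Lemma 2 then applies along every solution.

*1) Proof of Claim 1.* We have $\lambda^2|z|\,dt=G|Z|\,ds$. Claim 1 of Lemma 2 gives (8).

*2) Proof of Claim 2.* By (8) and $\inf\lambda>0$, the integral of $|z|$ is finite. By P4, the derivative of $|x-x_d|$ is at most $|z|$ whenever $|x-x_d|\ge R_0$, so $x$ is bounded. Since $d(x(t))\ge\inf_th(x(t))>0$, it stays in a compact subset of $\mathcal X$.

By Claim 2 of Lemma 2, the whole solution stays in a compact subset of $\mathcal M$. It therefore exists for all $t\ge0$ and has bounded inputs. Since $s\to\infty$, we have $(Z,S,w)\to(0,S_i,0)$ for some $i$, and hence $z\to0$.

The planner is forward complete by P1 and P2. Fact 1, P3 and P4 show that $x$ converges to a zero $x^*$ of $v_d$. At such a point $Q=I$, so (6) gives $(v,R,\omega)\to(0,S_i,0)$.

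*3) Proof of Claim 3.* In the new coordinates, $\dot x=v_d(x)+(G/\lambda)QZ$. The derivatives of $(Z,S,w)$ vanish at $(x,0,S_i,0)$ for every $x$. The Jacobian at $(x^*,0,S_i,0)$ is therefore block triangular. Its diagonal blocks are $M_d(x^*)$ and $\lambda(x^*)B_i$, where $B_i$ is the Jacobian of (4) with $P$ frozen at its equilibrium value. That value has norm at most $\delta$.

By P3 and Claim 4 of Lemma 2, the Jacobian is Hurwitz at the target and has an eigenvalue with positive real part at every other equilibrium. By Claim 2, there are only finitely many equilibria. Fact 2 completes the proof of the claim.

*4) Proof of Claim 4.* Let $\Omega=\Omega_1+w$ and $F=F_1+\sigma|w|^2$. By Lemma 1,
$$\sigma^2+|\Omega|^2\le CF,\qquad|w'|\le\sigma(1+2|w|^2)\le CF.$$
Moreover,
$$|\Omega_1'|\le F|\partial_b\Omega_1|+\|\nabla_Z\Omega_1\|(1+\delta\sigma^2)+\|\nabla_S\Omega_1\|\,(|\Omega_1|+|w|).$$
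Claim 4 of Lemma 1 bounds each term by $CF$. For the last one, use
$$\|\nabla_S\Omega_1\||w|\le\sigma|w|^2+\sigma^{-3}\big(\sigma\|\nabla_S\Omega_1\|\big)^2\le CF.$$
Thus $|\Omega'|\le CF$.

By (21), $|\omega_Q|\le C\lambda\sigma$. Differentiating $\omega_Q$ and using $|\dot v|\le CgF$, (5) and (21), we get
$$|\dot\omega_Q|\le C(\Gamma^2|v|^2+\Gamma|\dot v|)\le C\lambda^2F.$$
Since $\lambda$ is constant,
$$\omega=\lambda\Omega+S^\top\omega_Q,\qquad\dot\omega=\lambda^2\Omega'-\lambda\Omega\times S^\top\omega_Q+S^\top\dot\omega_Q.$$
Hence $|\tau|\le\|J\|(|\omega|^2+|\dot\omega|)\le C\|J\|\lambda^2F$. As $F\le2T/(mg)$, this is the first inequality in (9).

The second follows from $F\le C(\sigma+|w|)^4$, Claim 2 of Lemma 2, and the bounds $\sigma(0)\le1+2\lambda|z(0)|/g$ and $|w(0)|\le|\omega(0)|/\lambda+C\sigma(0)$. ∎

### D. Proof of Theorem 1

Replace $v_d$ by $\alpha v_d$. For constant $\lambda$, P2 shows that both left-hand sides in (5) tend to zero uniformly as $\alpha\to0$. This proves the assertion on admissibility.

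Claim 1 follows from (9) and (10), because every state is an initial state. Claim 2 follows from (8) and (10). By P1,
$$\dot h=\nabla h\cdot v_d+\nabla h\cdot z\ge-|z|.\tag{22}$$
Therefore $h(x(t))\ge h(x(0))-L$ on the maximal interval. Claims 3 and 4 now follow from Claims 2 and 3 of Lemma 3. ∎

### E. Proof of Theorem 2

Put $\Pi(t)=\int_0^tT$. The vector $\omega\times J\omega$ is orthogonal to $J\omega$, so (1) and (2) give $J_{\min}|\omega|\le|J\omega|\le\ell\,\Pi$.

Let $t_1\in(0,\infty]$ be the first time at which $Re_3$ makes the angle $\pi/3$ with $-e_3$. On $[0,t_1)$ we have $-e_3\cdot Re_3\ge1/2$, and hence
$$-v_3-\bar v\ge gt+\frac{\Pi}{2m}\ge gt+\frac{J_{\min}}{2m\ell}|\omega|.$$
If $t_1=\infty$, the integral of the right-hand side is infinite. Otherwise $\int_0^{t_1}|\omega|\,dt\ge\pi/3$, and the integral over $[0,t_1)$ exceeds $L_0$. The left-hand side is at most the descent rate $-v_3$. Under the hypotheses of Claim 2, it is also at most $|v-v_d(x)|$. Both claims follow. ∎

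### F. Proof of Theorem 3

By P1 and P2, $\Gamma\le1/h+\Gamma_0$, where $\Gamma_0$ depends only on $g$ and the bounds in P2. The second left-hand side in (5) is at most
$$\frac{\bar h\|M_d\|+(1+\bar h\Gamma_0)|v_d|}{k_d}+\frac{g\bar h(1+\bar h\Gamma_0)}{k_d^2}.$$
Thus $\lambda=k_d/h$ is admissible for all large $k_d$.

Since $\lambda\ge k_d/\bar h$, inequality (8) gives the integral bound of Claim 2 on the maximal interval. By (22),
$$\frac{d}{dt}\log h\ge-\frac{|z|}{h}=-\frac{h}{k_d^2}\,\lambda^2|z|\ge-\frac{\bar h}{k_d^2}\,\lambda^2|z|.$$
Integrating and using (8) gives the lower bound on $h$ in Claim 1. Hence $\inf_th(x(t))>0$ for every solution. The remaining assertions follow from Claims 2 and 3 of Lemma 3. ∎
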